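# Unknown-input observers from disturbed state data: What can be learned, and how fast

Claude

*Autonomous unpublished manuscript*

**Abstract.** Data-driven designs of unknown-input observers (UIOs) rest on an offline experiment in which extra sensors record the state $x$ exactly, even when the ordinary sensors are affected by the disturbance $d$. We study what happens if the extra sensors are affected too, and return $x+Gd$ with $G$ unknown. We assume that the plant is stable, is reachable from its known and unknown inputs together, and admits a UIO, and that the offline data are sufficiently rich. The data then determine a UIO if and only if $G=0$ and the feedthrough from $d$ to the output has full column rank. We next allow arbitrary nonlinear observers, which may add an arbitrarily small probing signal to the input, and bounded disturbances that react to the state with delay $\tau$. We find exactly the directions in which no observer can guarantee its estimate. They form one of two explicit subspaces, and the switch occurs when $\tau$ reaches the reachability index of the known input. From this threshold on, if every disturbance direction acts on the plant, the whole state is recovered for almost every $G$, with no state measurement after the finite offline experiment. The error is of order $t^{-1/2}$, and this rate is optimal when $G\neq0$.

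## I. Introduction

An unknown-input observer estimates the state of a plant whatever disturbance acts on it. For a known linear model, the existence conditions go back to Hautus [2]. Turan and Ferrari-Trecate [3] showed that the model can be replaced by recorded input, output and state samples. Necessary and sufficient conditions [4], reduced-order designs [5] and extensions to descriptor systems [6] followed.

Disarò and Valcher [1] gave a behavioral solution for plants whose output equation also contains the disturbance. Their state record is meant to come from additional sensors, installed for a preliminary test. In this setting the disturbance reaches the permanent sensors but spares the temporary ones. It is natural to ask what can be learned if it reaches both.

To our knowledge, this question has not been addressed. The exact guarantees in [1], [3]–[6] take the recorded state to be the true one. So does the analysis in [7], which applies data informativity [8] to noise in the state and output equations. Errors-in-variables identification [9] treats corrupted records, usually under statistical assumptions on the errors. Here the error is generated by the same unknown signal that drives the plant. The issue is easy to overlook: in Section VI the test of [1] succeeds on corrupted data and returns an observer that converges to the wrong signal.

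Under the hypotheses of Section II, we obtain three results.

1. The offline data alone determine the state modulo an explicit subspace $\mathcal S$, and no better.
2. With probing, the ambiguity drops to a subspace $\mathcal Z\subseteq\mathcal S$ if the reaction delay of the disturbance is at least the reachability index of $(A,B)$. For every shorter delay it remains all of $\mathcal S$. These limits bind every causal observer, even if the extra sensors are never removed.
3. One algorithm attains both limits. In the directions gained by probing, its error has the optimal order $t^{-1/2}$. For plants satisfying the rank hypothesis of [1], it needs the extra sensors only offline.

Several of the tools are classical. The construction of a state from past and future data comes from [10], [11]. The reduction of a realization by its weakly unobservable and strongly reachable subspaces, and the invariance of a behavior under feedback on its latent input, are in [12]. Random inputs were used against arbitrary noise in [13], and against noise that depends only on sufficiently old inputs in [14]. Our contribution is the exact characterization, with matching constructions and impossibility results.

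Section II states the problem. Section III extracts from the data what all explanations have in common, and Section IV shows how explanations can differ. Section V contains the observer and the main theorems. Section VI gives an example, and Section VII concludes.

**Notation.** We write $\operatorname{col}(\cdot)$ for vertical stacking, $M^\dagger$ for the Moore–Penrose inverse, and $\sigma_n(M)$ for the $n$-th singular value, which is zero if $\operatorname{rank}M<n$. The vector $w|_{[a,b]}$ stacks $w(a),\dots,w(b)$. Subspaces converge when their orthogonal projectors do. The symbol $O_P$ denotes a bound in probability.

## II. Problem formulation

Consider the system $\Sigma$ given by

$$
\begin{aligned}
x(t+1)&=Ax(t)+Bu(t)+Ed(t),\\
y(t)&=Cx(t)+Du(t)+Fd(t),\\
s(t)&=x(t)+Gd(t),
\end{aligned}\tag{1}
$$

where $t\in\mathbb Z_+$, $x(t)\in\mathbb R^n$, $u(t)\in\mathbb R^m$, $y(t)\in\mathbb R^p$ and $d(t)\in\mathbb R^r$. The first two equations are the plant of [1], and $s$ is the reading of the extra sensors. All matrices are unknown, and so is $r$. We set $w\triangleq(u,y,s)$ and denote by $\mathcal B_\Sigma$ the set of sequences $w$ that (1) can generate.

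Let $q(t)\triangleq\operatorname{col}(u(t),u(t+1),y(t),y(t+1))$. By [1, Sections IV and V], the plant admits a UIO if and only if all its trajectories satisfy

$$x(t+1)=A^*x(t)+S^*q(t)\tag{2}$$

for some $S^*$ and some Schur matrix $A^*$. The UIO is this recursion, started anywhere.

We call $\Sigma$ *admissible* if:

- **(H1)** $\operatorname{col}(E,F,G)$ has full column rank, and $\operatorname{col}(E,F)\neq0$;
- **(H2)** $A$ is Schur, and $(A,[B\ \ E])$ is reachable;
- **(H3)** the plant admits a UIO.

The rank condition in (H1) is a normalization. It permits disturbance directions that act only on $s$. These are absent when $\operatorname{col}(E,F)$ has full column rank, as in [1].

The historical data are a finite trajectory $w_d$ of an admissible system. Let $H_d$ be the matrix whose columns are the windows $w_d|_{[t,t+2n]}$.

**Assumption:** $\operatorname{Im}H_d=\mathcal B_\Sigma|_{[0,2n]}$.

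This holds if the vectors $\operatorname{col}(x_d(t),u_d|_{[t,t+2n]},d_d|_{[t,t+2n]})$ span their ambient space, which is the assumption of [1] with longer windows. An *explanation* of the data is any admissible system that can generate $w_d$ and satisfies the Assumption.

Online, the input is $u=\bar u+\tilde u$. The observer chooses the probing signal $\tilde u$, subject to $\|\tilde u(t)\|_\infty\le\varepsilon$ for a given $\varepsilon\ge0$. It has no control over $\bar u$.

**Definition 1.** Let $\tau\in\mathbb Z_+\cup\{\infty\}$. An *environment with delay $\tau$* consists of an initial state and of measurable rules giving

- $\bar u(t)$ as a function of $u(0),\dots,u(t-1)$;
- $d(t)$ as a function of $u(0),\dots,u(t-\tau-1)$.

Both signals must be bounded by a constant, whatever the probing. The observer knows $\tau$, but not this constant.

Thus $d(t)$ may depend on the state up to time $t-\tau$, as happens when it is the response of a neighboring subsystem. For $\tau=\infty$ it is an arbitrary fixed bounded sequence.

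An observer could be right for one system by guessing its matrices. To exclude this, we ask it to declare the directions in which it gives no guarantee.

**Definition 2.** An *observer* is a possibly randomized algorithm that knows $w_d$. It chooses $\tilde u(t)$ from $w|_{[0,t-1]}$, and from $w|_{[0,t]}$ it computes an estimate $\hat x(t)$ and a subspace $\mathcal N(t)\subseteq\mathbb R^n$.

- It is *sound* if $\operatorname{dist}(x(t)-\hat x(t),\mathcal N(t))\to0$ in probability, for every explanation and every environment with delay $\tau$.
- It *certifies* $\ell\in\mathbb R^n$ on the explanation $\Sigma$ if, when it is run on $\Sigma$ in any such environment, the orthogonal projection of $\ell$ on $\mathcal N(t)$ tends to zero in probability.

**Problem 1.** Determine the vectors $\ell$ that a sound observer can certify on $\Sigma$, and design an observer that certifies all of them.

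To state the answer, let $\mathcal V$ be the set of initial states of the trajectories of (1) with $w\equiv0$, and define

$$
\mathcal E\triangleq E\ker\begin{bmatrix}F\\G\end{bmatrix},\qquad
\mathcal Z\triangleq\mathcal V+\mathcal E,\qquad
\mathcal S\triangleq\operatorname{Im}G+\mathcal E .
$$

Since $s=0$ gives $x=-Gd$, we have $\mathcal V\subseteq\operatorname{Im}G$, and hence $\mathcal Z\subseteq\mathcal S$. Put $k\triangleq\min\{\tau,n\}$ and $R_k\triangleq[B\ \ AB\ \cdots\ A^{k-1}B]$, with $\operatorname{rank}R_0=0$. The *blind subspace* of $\Sigma$ is

$$
\mathcal N_\Sigma\triangleq
\begin{cases}
\mathcal Z,&\text{if }\varepsilon>0\text{ and }\operatorname{rank}R_k=n,\\
\mathcal S,&\text{otherwise.}
\end{cases}\tag{3}
$$

The rank condition says that $(A,B)$ is reachable, with reachability index at most $\tau$.

## III. Some basic facts about the measured behavior

We use one standard fact on weakly unobservable subspaces [15, Chapter 7]: if a trajectory has $w|_{[0,n-1]}=0$, then $x(0)\in\mathcal V$. We also need the construction of [1, Remark 13], stated for an arbitrary subspace.

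**Lemma 3.** Let $\mathcal W$ be a subspace of triples $(a,b,q)\in\mathbb R^\nu\times\mathbb R^\nu\times\mathbb R^{2(m+p)}$. Suppose that

- (a) $(0,b,0)\in\mathcal W$ implies $b=0$;
- (b) every sequence with $(a(t),a(t+1),0)\in\mathcal W$ for all $t$ tends to zero.

Then $b=A_\xi a+S_\xi q$ on $\mathcal W$, for some $S_\xi$ and some Schur matrix $A_\xi$.

*Proof.* Write $\mathcal W=\ker[V_p\ \ V_f\ \ V_q]$. By (a), $V_f$ has a left inverse $\bar\Omega$. Choose $\Delta$ with $\ker\Delta=\operatorname{Im}V_f$. Then $(a,b,0)\in\mathcal W$ if and only if $b=-\bar\Omega V_pa$ and $\Delta V_pa=0$. By (b), the pair $(-\bar\Omega V_p,\Delta V_p)$ is detectable, so $A_\xi\triangleq-(\bar\Omega+L\Delta)V_p$ is Schur for some $L$. Multiplying the kernel representation by $\bar\Omega+L\Delta$ gives the claim. ∎

Applied to the triples $(x(0),x(1),q(0))$, the lemma shows that (H3) is equivalent to the following two properties of the trajectories:

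- **(U1)** $x(0)=0$ and $q(0)=0$ imply $x(1)=0$;
- **(U2)** $q\equiv0$ implies $x(t)\to0$.

Let $\Sigma$ be admissible and set $\mathcal K\triangleq\{x:Cx\in\operatorname{Im}F\}$. If $u(t)=0$ and $y(t)=0$, then $x(t)\in\mathcal K$. In particular, $\mathcal V\subseteq\mathcal K$. Property (U1) says that $(E\ker F)\cap\mathcal K=\{0\}$. A trajectory with $w\equiv0$ stays in $\mathcal V$ and obeys (2). Consequently,

$$\mathcal E\cap\mathcal K=\{0\},\qquad\mathcal Z\cap\mathcal K=\mathcal V,\qquad A^*\mathcal V\subseteq\mathcal V.\tag{4}$$

We now build a state from the data. Let $\mathcal P$ be the set of initial segments $w|_{[0,n-1]}$ of the windows in $\operatorname{Im}H_d$. Let $\mathcal P_0\subseteq\mathcal P$ consist of the segments that belong to $\operatorname{Im}H_d$ once they are padded with zeros. Set $\nu\triangleq\dim\mathcal P-\dim\mathcal P_0$. Choose a matrix $J$ with $J\mathcal P=\mathbb R^\nu$ and $\ker J\cap\mathcal P=\mathcal P_0$, and define

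$$\xi(t)\triangleq J\,w|_{[t-n,t-1]},\qquad t\ge n.$$

**Proposition 4.** The subspace $\mathcal S$ is the same for all explanations. From $H_d$ one can compute $\mathcal S$, a Schur matrix $A_\xi$, and matrices $S_\xi$ and $Q$, such that every explanation has the following properties.

- (i) There is a full row rank matrix $P$, depending on the explanation, with $\ker P=\mathcal Z$ and $\xi(t)=Px(t)$ for $t\ge n$.
- (ii) $Px(t+1)=A_\xi Px(t)+S_\xi q(t)$ for $t\ge0$.
- (iii) $QP$ is the orthogonal projector on $\mathcal S^\perp$.

If $\operatorname{col}(E,F)$ has full column rank for some explanation, one can also compute $M$ such that, for every explanation,

- (iv) $s(t)=M\operatorname{col}(Px(t),q(t))$ for $t\ge0$.

*Proof.* Fix an explanation. Let $\mathcal X_0$ be the set of values of $x(n)$ on trajectories with $w|_{[0,n-1]}=0$. We claim that

$$\mathcal E\subseteq\mathcal X_0\subseteq\mathcal Z.\tag{5}$$

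For the first inclusion, start at rest and apply a single disturbance $d(n-1)\in\ker\operatorname{col}(F,G)$. For the second, note that $x(0)\in\mathcal V$. Subtracting a trajectory with $w\equiv0$ changes $x(n)$ by an element of $\mathcal V$, so we may assume $x(0)=0$. Then (U1) gives $x(n-1)=0$. Hence $Fd(n-1)=0$ and $Gd(n-1)=0$, so that $x(n)=Ed(n-1)\in\mathcal E$.

By (5), the values of $s(n)$ on windows with $w|_{[0,n-1]}=0$ form the subspace $\mathcal X_0+\operatorname{Im}G=\mathcal S$. Thus $H_d$ determines $\mathcal S$.

(i) We have $\xi(n)=0$ if and only if some trajectory with the same $w|_{[0,n-1]}$ lies in $\mathcal V$ at time $n$. This means that $x(n)\in\mathcal X_0+\mathcal V=\mathcal Z$. Both $\xi(n)$ and $x(n)$ are surjective linear functions of the trajectory, the latter by (H2). Together with time invariance, this proves (i).

Since $x(n)$ is arbitrary, we also obtain

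$$
\{(Px(0),Px(1),q(0),s(0))\}=\{(\xi(n),\xi(n+1),q(n),s(n))\},\tag{6}
$$

where both sets range over all trajectories. The right-hand side is determined by $H_d$. It therefore suffices to prove that the required linear relations exist on (6).

(ii) We apply Lemma 3 to the first three components of (6). Every triple with $q=0$ has the form $(Px,PA^*x,0)$, with $x\in\mathcal K$ and $A^*x\in\mathcal K$. If $Px=0$, then (4) gives $x\in\mathcal V$ and $PA^*x=0$. This is (a).

A sequence as in (b) has the form $a(t)=Px_t$, where

$$x_{t+1}-A^*x_t\in\mathcal Z\cap\mathcal K=\mathcal V.$$

As $\mathcal V$ is $A^*$-invariant, $a(t)=P(A^*)^tx_0\to0$.

(iii) Let $\Pi$ be the orthogonal projector on $\mathcal S^\perp$. Since $\ker P\subseteq\mathcal S$, there is a unique $Q$ with $QP=\Pi$. Since $\Pi G=0$, it is determined on (6) by $Q\xi(n)=\Pi s(n)$.

(iv) Use the explanation for which $\operatorname{col}(E,F)$ has full column rank. We must show that $Px(0)=0$ and $q(0)=0$ imply $s(0)=0$. By (4), $x(0)\in\mathcal V$, so after subtracting a trajectory with $w\equiv0$ we may assume $x(0)=0$. Then $x(1)=0$, whence $Ed(0)=0$ and $Fd(0)=0$. Therefore $d(0)=0$ and $s(0)=0$. ∎

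The data thus give an exact UIO for $Px$. What they leave open is the matrix $P$.

## IV. Systems with the same measured behavior

We call $\Sigma'$ a *twin* of the admissible system $\Sigma$ if it is admissible and $\mathcal B_{\Sigma'}=\mathcal B_\Sigma$. A twin of an explanation is again an explanation. Our first construction attributes part of the state to the disturbance.

**Proposition 5.** For every sufficiently small $K\in\mathbb R^{r\times n}$, the substitution

$$x'=(I-GK)x,\qquad d'=d+Kx\tag{7}$$

maps the trajectories of $\Sigma$ onto those of a twin, and preserves $w$.

*Proof.* With $T\triangleq I-GK$, take

$$A'=T(A-EK)T^{-1},\quad B'=TB,\quad E'=TE,\quad C'=(C-FK)T^{-1},$$

and keep $D$, $F$ and $G$. Then (1) holds in the new variables. In particular, $x'+Gd'=x+Gd$. Conditions (H1), (U1), (U2) and reachability are preserved, and $A'$ is Schur for small $K$. ∎

The second construction leaves the response to $u$ unchanged, so probing cannot expose it.

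**Proposition 6.** Let $\ell\notin\mathcal Z^\perp$. There are a twin $\Sigma'$ and bounded sequences $d$ and $d'$ with the following property. Start both systems at zero, and drive them by $d$ and $d'$ respectively and by any common input. Then they generate the same $w$, the difference $x-x'$ is bounded and independent of the input, and $\ell^\top(x(t)-x'(t))\not\to0$.

*Proof.* Choose $v\in\mathcal V\cup\mathcal E$ with $\ell^\top v\neq0$. Below, $h^\top$ is a nonzero vector in the row space of $\operatorname{col}(E,F)$. By (1), whenever $u(t)=0$ and $y(t)=0$,

$$h^\top d(t)\ \text{ is a fixed linear function of }\ (x(t),x(t+1)).\tag{8}$$

*Case 1: $v\in\mathcal V$.* By the definition of $\mathcal V$, there is a linear map $K:\mathcal V\to\mathbb R^r$ such that $C+FK$ and $I+GK$ vanish on $\mathcal V$, and $\Lambda\triangleq(A+EK)|_{\mathcal V}$ maps $\mathcal V$ into itself. By (U2), $\Lambda$ is Schur.

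Obtain $\Sigma'$ by replacing $E$ with $E+vh^\top$. Take $h$ so small that (H1) and (H2) persist and $\Lambda+vh^\top K$ is Schur. Set

$$
x'=x+e,\qquad d'=d+Ke,\qquad
e(t+1)=(\Lambda+vh^\top K)e(t)+vh^\top d(t),\qquad e(0)=0 .
$$

The recursion can also be written as $e(t+1)=\Lambda e(t)+vh^\top d'(t)$. Substitution in (1) shows that these formulas define a bijection between the trajectories of $\Sigma$ and those of $\Sigma'$, which preserves $w$.

If $x'(0)=0$ and $q(0)=0$, then $x(0)=x(1)=0$. By (8), $e(1)=0$, so $x'(1)=0$. If $q\equiv0$, then $x\to0$, and (8) gives $e\to0$. Thus $\Sigma'$ satisfies (U1) and (U2), and is a twin.

*Case 2: $v=Eg$, with $Fg=0$ and $Gg=0$.* Since $Eg\ne0$, we can choose $h$ with $h^\top g=1$. Choose $\alpha\in(-1,1)$ outside the spectrum of $A$. Keep $A,B,C,D$, and set

$$
E'=E+(A-(1+\alpha)I)vh^\top,\qquad F'=F+Cvh^\top,\qquad G'=G+vh^\top .
$$

Given a trajectory of $\Sigma$ and any $a(0)\in\mathbb R$, the formulas

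$$
a(t+1)=\alpha a(t)+h^\top d(t),\qquad x'=x-va,\qquad d'=d+g\,(a-h^\top d)\tag{9}
$$

give a trajectory of $\Sigma'$ with the same $w$, and with $h^\top d'=a$. Every trajectory of $\Sigma'$ arises in this way: take

$$a=h^\top d',\qquad x=x'+va,\qquad d(t)=d'(t)+g\,\big(a(t+1)-(1+\alpha)a(t)\big).$$

Hence the two behaviors coincide. It remains to check that $\Sigma'$ is admissible.

- *(H1).* We have $E'g=(A-\alpha I)v\ne0$. Apply a vector of $\ker\operatorname{col}(E',F',G')$ to $\Sigma'$ at time $1$, starting at rest. The corresponding trajectory of $\Sigma$ has $a(0)=0$, $x(0)=0$ and $w\equiv0$. Then $x\equiv0$ by (U1), and $d\equiv0$ by (H1). By (9), $d'\equiv0$, so the vector was zero.
- *(H2).* The matrices $E'$ and $E$ agree on $\ker h^\top$. Moreover $Eg=(A-\alpha I)^{-1}E'g$, and this inverse is a polynomial in $A$. Hence reachability is preserved.
- *(H3).* If $x'(0)=0$ and $q(0)=0$, then $x(0)=va(0)\in\mathcal E\cap\mathcal K=\{0\}$. So $a(0)=0$ and $x(1)=0$. By (8), $a(1)=0$, and therefore $x'(1)=0$. If $q\equiv0$, then $x\to0$, and (8) gives $a\to0$.

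To compare the two systems from rest, we take $a(0)=0$.

In both cases, $x-x'$ and $d'$ are outputs of stable filters driven by $d$ alone. The filter from $d$ to $\ell^\top(x-x')$ has first Markov parameter $\pm(\ell^\top v)h^\top\neq0$. A suitable sinusoid $d$ therefore has the required property. ∎

## V. Data-driven design and its limits

The observer starts from the objects of Proposition 4 and runs

$$\hat\xi(t+1)=A_\xi\hat\xi(t)+S_\xi q(t),\qquad\hat\xi(0)=0 .$$

If a matrix $M$ as in Proposition 4(iv) exists, it sets $\hat s(t)=M\operatorname{col}(\hat\xi(t),q(t))$, and the extra sensors can be removed. Otherwise it sets $\hat s(t)=s(t)$. In either case, $\hat\xi-Px$ and $\hat s-s$ decay exponentially.

The probing signal is $\tilde u(t)=\varepsilon\eta(t)$, where all entries of all the $\eta(t)$ are independent and uniform on $\{-1,1\}$. With $\varphi(j)\triangleq\operatorname{col}(\eta(j-1),\dots,\eta(j-k))$, the observer forms

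$$
\Xi_t\triangleq\frac1t\sum_{j=k}^{t-1}\hat\xi(j)\varphi(j)^\top,\qquad
\Gamma_t\triangleq\frac1t\sum_{j=k}^{t-1}\hat s(j)\varphi(j)^\top,\qquad
\hat P_t\triangleq\Xi_t\Gamma_t^\dagger .
$$

Thus $\hat P_t$ is an instrumental-variable estimate of $P$. For $t\ge1$, the output is

$$
(\hat x(t),\mathcal N(t))=
\begin{cases}
(\hat P_t^\dagger\hat\xi(t),\ \ker\hat P_t),&\text{if }\varepsilon>0\text{ and }\sigma_n(\Gamma_t)\ge t^{-1/4},\\
(Q\hat\xi(t),\ \mathcal S),&\text{otherwise.}
\end{cases}\tag{10}
$$

Let $\Pi_\Sigma$ be the orthogonal projector on $\mathcal N_\Sigma^\perp$.

**Proposition 7.** For every explanation $\Sigma$ and every environment with delay $\tau$, observer (10) satisfies, almost surely,

$$\mathcal N(t)\to\mathcal N_\Sigma,\qquad\hat x(t)-\Pi_\Sigma x(t)\to0 .$$

In particular, it is sound. In the first case of (3), the error $\hat x(t)-\Pi_\Sigma x(t)$ is $O(\sqrt{\log t/t})$ almost surely, and is $O_P(t^{-1/2})$. In the second case, it decays exponentially after an almost surely finite time.

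*Proof.* If $\varepsilon=0$ or $km=0$, the claim follows from Proposition 4(ii) and (iii). Assume otherwise, and put $\delta_t\triangleq\sqrt{\log t/t}$. All signals are bounded, because $A$ is Schur. By the Azuma–Hoeffding inequality and the Borel–Cantelli lemma, an average of $t$ bounded martingale differences is almost surely $O(\delta_t)$.

Set $\mathbf u(j)\triangleq\operatorname{col}(u(j-1),\dots,u(j-k))$. Then

$$x(j)=R_k\mathbf u(j)+A^kx(j-k)+\sum_{i=1}^kA^{i-1}Ed(j-i).$$

Since $k\le\tau$, the vectors $x(j-k),d(j-k),\dots,d(j)$ depend only on $\eta(0),\dots,\eta(j-k-1)$. For each fixed $i\in\{1,\dots,k\}$, their products with $\eta(j-i)^\top$ are therefore martingale differences in $j$. With $U_t\triangleq t^{-1}\sum_{j=k}^{t-1}\mathbf u(j)\varphi(j)^\top$, we obtain

$$\Gamma_t=R_kU_t+O(\delta_t),\qquad\Xi_t=P\,\Gamma_t+O(\delta_t).\tag{11}$$

The $(i,i')$ block of $U_t$ is the average of $u(j-i)\eta(j-i')^\top$. By the same argument, it is $O(\delta_t)$ for $i>i'$, and $\varepsilon I+O(\delta_t)$ for $i=i'$. The remaining blocks are bounded. Hence $U_t$ is eventually invertible, with bounded inverse.

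If $\operatorname{rank}R_k<n$, then (11) gives $\sigma_n(\Gamma_t)=O(\delta_t)$. The second line of (10) is eventually always used, and Proposition 4 gives the claim.

If $\operatorname{rank}R_k=n$, then $\sigma_n(\Gamma_t)$ is eventually bounded away from zero. The first line of (10) is eventually always used, and (11) gives $\hat P_t=P+O(\delta_t)$. Since $P$ has full row rank and $P^\dagger P=\Pi_\Sigma$,

$$\hat P_t^\dagger\hat P_t=\Pi_\Sigma+O(\delta_t),\qquad\hat x(t)=\Pi_\Sigma x(t)+O(\delta_t).$$

By Chebyshev's inequality, each martingale average is also $O_P(t^{-1/2})$, which gives the bound in probability. Soundness follows because $x$ is bounded. ∎

The next result applies to all the observers of Definition 2, including those that read $s$ forever and probe adaptively.

**Proposition 8.** Let $\Sigma$ be an explanation and let $\ell\notin\mathcal N_\Sigma^\perp$. No sound observer certifies $\ell$ on $\Sigma$.

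*Proof.* We first construct a twin $\Sigma'$, and environments with delay $\tau$ for $\Sigma$ and $\Sigma'$, such that for every probing signal:

- the two systems generate the same $w$;
- $x-x'$ is uniformly bounded;
- $|\ell^\top(x(t)-x'(t))|\ge c$ on an infinite set of times, where the set and $c>0$ do not depend on the probing.

If $\ell\notin\mathcal Z^\perp$, Proposition 6 provides them.

Otherwise, we are in the second case of (3), and $\ell^\top Gg\ne0$ for some $g$. If $\varepsilon>0$, choose $b\neq0$ with $b^\top R_k=0$. By the Cayley–Hamilton theorem, $b^\top A^iB=0$ for all $i<\tau$. If $\varepsilon=0$, choose any $b\ne0$. Let $\Sigma'$ be the twin (7) with $K=\theta gb^\top$, for a small $\theta>0$.

By reachability, the transfer matrix from $(u,d)$ to $b^\top x$ is nonzero. Start $\Sigma$ at zero, and let $(\bar u,d)$ be a suitable sinusoid. The effect of probing is bounded. So, for a large enough amplitude, $b^\top x(t)\ge1$ on a fixed infinite set of times, whatever the probing.

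Drive $\Sigma'$ by the same $\bar u$ and by $d'=d+\theta gb^\top x$. This is an environment with delay $\tau$. Indeed, if $\varepsilon>0$, then $b^\top x(t)$ does not involve $u(t-1),\dots,u(t-\tau)$, while if $\varepsilon=0$, then $d'$ is a fixed sequence. Finally,

$$\ell^\top(x-x')=\theta\,(\ell^\top Gg)\,b^\top x,$$

which completes the construction.

Now run a sound observer on both systems, with the same random seed. By induction on $t$, it applies the same probing and returns the same outputs. Soundness for both systems gives $\operatorname{dist}(x(t)-x'(t),\mathcal N(t))\to0$ in probability. If $\ell_t$ is the projection of $\ell$ on $\mathcal N(t)$, then

$$|\ell^\top(x-x')|\le\|\ell\|\operatorname{dist}(x-x',\mathcal N(t))+\|\ell_t\|\,\|x-x'\| .$$

Hence $\ell_t$ cannot tend to zero in probability. ∎

Propositions 7 and 8 solve Problem 1.

**Theorem 9.** Let $\Sigma$ be an explanation of the data, and let $\ell\in\mathbb R^n$. The following statements are equivalent.

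- (i) Some sound observer certifies $\ell$ on $\Sigma$.
- (ii) The sound observer (10) certifies $\ell$ on $\Sigma$.
- (iii) $\ell$ is orthogonal to the subspace $\mathcal N_\Sigma$ in (3).

When they hold, (10) gives $\ell^\top(x(t)-\hat x(t))\to0$ almost surely. If $\operatorname{col}(E,F)$ has full column rank, it does so without reading $s$ online.

Although $\operatorname{Im}R_k$ grows step by step with the delay, the blind subspace takes no intermediate values. For the whole state, the theorem has the following consequences.

**Corollary 10.** Let $\Sigma$ be an explanation.

- (a) A single UIO serves all explanations if and only if $G=0$ and $F$ has full column rank.
- (b) Let $\varepsilon>0$ and $\operatorname{rank}R_k=n$. Every $\ell$ can be certified on $\Sigma$ if and only if $\nu=n$. Equivalently, the matrices
$$
\begin{bmatrix}F\\G\end{bmatrix}\qquad\text{and}\qquad
\begin{bmatrix}\lambda I-A&-E\\C&F\\I&G\end{bmatrix},\quad\lambda\in\mathbb C,
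$$
all have full column rank.
- (c) For a fixed plant satisfying (H3), with $\operatorname{col}(E,F)$ of full column rank, the rank conditions displayed in (b) hold for almost every $G$.

*Proof.* (a) By (H1), the stated condition is equivalent to $\mathcal S=\{0\}$. A common UIO is a sound observer with $\varepsilon=0$ and $\mathcal N(t)=\{0\}$, so Theorem 9 forces $\mathcal S=\{0\}$. Conversely, if $\mathcal S=\{0\}$, then $P=Q^{-1}$ for every explanation, and Proposition 4(ii) gives a common recursion (2).

(b) By Proposition 4(i), $\dim\mathcal Z=n-\nu$. By (H1), $\mathcal E=\{0\}$ if and only if the first matrix has full column rank. The condition on the second matrix is the standard test for $\mathcal V=\{0\}$ [15, Chapter 7].

(c) We have $y-Cs-Du=(F-CG)d$. Hence $\mathcal Z=\{0\}$ whenever $F-CG$ has full column rank. This is the nonvanishing of a polynomial in $G$, so it suffices to exhibit one such $G$.

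Take $G=\delta E$, and use a basis of $\mathbb R^r$ that extends a basis of $\ker F$. In $F-\delta CE$, divide the columns corresponding to $\ker F$ by $\delta$, and let $\delta\to0$. The limit acts as $-CE$ on $\ker F$ and as $F$ on a complement. It is injective, because $(E\ker F)\cap\mathcal K=\{0\}$ and $E$ is injective on $\ker F$. Thus every small $\delta\neq0$ works. ∎

A model-based UIO converges exponentially. The slower rate in Proposition 7 is unavoidable, even for disturbances that do not react at all.

**Theorem 11.** Let $\Sigma$ be an explanation, and let $\ell^\top G\neq0$. There are constants $c,\beta>0$ and twins $\Sigma_t\to\Sigma$ with the following property. For every large $t$ and every observer,

$$\Pr\big(|\ell^\top(x(t)-\hat x(t))|\ge c/\sqrt t\,\big)\ge\tfrac14$$

holds for at least one of $\Sigma$ and $\Sigma_t$, started at zero and driven by some fixed sequences $\bar u,d$ bounded by $\beta$.

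*Proof.* We use Le Cam's two-point method [16, Chapter 2]. Choose $g$ with $\ell^\top Gg=1$, and let $\Sigma^\theta$ be the twin (7) with $K=\theta g\ell^\top$. Its state satisfies $\ell^\top x'=(1-\theta)\ell^\top x$.

Let $\zeta(0),\zeta(1),\dots$ be independent, with density $f(\zeta)=\cos^2(\pi\zeta/2)$ on $[-1,1]$. Consider two experiments, with the same $\bar u$:

- in experiment 0, the disturbance $\bar d+g\zeta$ drives $\Sigma$;
- in experiment 1, the disturbance $\bar d+g\zeta$ drives $\Sigma^\theta$.

By (H2), we can choose a deterministic pair $(\bar u,\bar d)$, supported on $[t-n,t-1]$ and bounded independently of $t$, such that experiment 0 gives $\ell^\top x(t)\ge1$ for every $\zeta$ and every probing signal. In that experiment, $|\ell^\top x(j)|\le\beta_1$ for all $j$, with $\beta_1$ independent of $t$.

By (7), both experiments can be viewed as runs of $\Sigma$ with $d=\bar d+g\gamma$. In the first, $\gamma(j)=\zeta(j)$. In the second, $\gamma(j)=\zeta(j)-\theta\ell^\top x(j)$. The state $x(j)$ is the same function of the observer's seed and of $\gamma(0),\dots,\gamma(j-1)$ in both.

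Since $\|(\sqrt f)'\|_2^2=\pi^2/4$, the Hellinger affinity between $f$ and its translate by $a$ is at least $1-\pi^2a^2/8$. Integrate successively over $\gamma(t),\dots,\gamma(0)$, on the support of experiment 0. The affinity $\rho$ between the two laws of the seed and $\gamma|_{[0,t]}$ then satisfies

$$\rho\ge\big(1-\pi^2\theta^2\beta_1^2/8\big)^{t+1}.$$

Take $\theta=1/(\pi\beta_1\sqrt{t+1})$ and $\Sigma_t=\Sigma^\theta$. Then $\rho\ge7/8$, and the total variation distance is at most $\sqrt{1-\rho^2}<1/2$.

On the support of experiment 0, the two targets $\ell^\top x(t)$ and $(1-\theta)\ell^\top x(t)$ differ by at least $\theta$. The probabilities of an error of at least $\theta/2$ in the two experiments therefore sum to at least $1/2$. One of them is at least $1/4$, and the same bound holds for some fixed realization of $\zeta$. ∎

Suppose that the first case of (3) applies and that $\ell\perp\mathcal Z$. For large $t$, the twins $\Sigma_t$ then have the same blind subspace $\mathcal Z$. The constants in the proof of Proposition 7 are uniform over these twins and environments. Thus $t^{-1/2}$ is the exact local minimax order for every $\ell\in\mathcal Z^\perp\setminus\mathcal S^\perp$.

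**Remark 12.** In the first case of (3), probing and calibration may be stopped at a time $T$, after which $s$ is no longer needed. Freezing $\hat P_T$ gives a linear time-invariant observer. It tracks $\hat P_T^\dagger Px$ exponentially for all inputs and disturbances, bounded or not. If $\nu=n$, then $\hat P_T^\dagger P=I+O_P(T^{-1/2})$, so the only lasting error is a small constant gain error.

**Remark 13.** If $F$ has full column rank, then $\mathcal S=\operatorname{Im}G$, and the data reveal whether the state record is clean. If $F=0$ and $G=0$, which is the setting of [3]–[5], then $\mathcal N_\Sigma=\operatorname{Im}E$ for every $\tau$ and $\varepsilon$. In that setting, exactness of the state record is prior knowledge that the measurements cannot confirm.

## VI. Example

**Example 14.** Consider the admissible system

$$
x_1(t+1)=u(t)+d(t),\qquad x_2(t+1)=x_1(t),\qquad y=d,\qquad s=\begin{bmatrix}x_1+d\\x_2\end{bmatrix}.
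$$

Its measured signals satisfy

$$
s_1(t+1)=u(t)+y(t)+y(t+1),\qquad s_2(t+1)=s_1(t)-y(t).
$$

These equations have the form (2), with a nilpotent $A^*$. If $s$ is taken for the state, the test of [1, Theorem 12] succeeds. Its data matrix has rank 6, just as it would with exact sensors. Yet the resulting observer converges to $s$, and after two steps its error is $x-\hat x=\operatorname{col}(-d,0)$.

Here $\mathcal S$ is the first coordinate axis, and $\mathcal Z=\{0\}$ because $F-CG=1$. The reachability index of $(A,B)$ is 2. For $|\theta|<1$, substitution (7) with $K=[0\ \ \theta]$ gives the twin

$$
A'=\begin{bmatrix}-\theta&-\theta(1+\theta)\\1&\theta\end{bmatrix},\qquad C'=\begin{bmatrix}0&-\theta\end{bmatrix},
$$

with all other matrices unchanged. Its state is $x'=\operatorname{col}(x_1-\theta x_2,\ x_2)$, and for $t\ge2$ its disturbance is

$$d'(t)=d(t)+\theta\big(u(t-2)+d(t-2)\big).$$

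For $\tau\le1$ this disturbance is allowed, and no sound observer can certify the first state component. For $\tau\ge2$ it is not allowed. Observer (10), with any $\varepsilon>0$, then recovers both components, using only $u$ and $y$ online.

## VII. Conclusions

We have determined what can be learned about the state when the unknown input also corrupts the sensors used to design a UIO. For admissible systems and sufficiently rich data, the state can be certified modulo $\mathcal S$ without probing. Probing reduces the ambiguity to $\mathcal Z$ once the reaction delay of the disturbance reaches the reachability index, and gains nothing before that. The directions gained are estimated at the optimal rate $t^{-1/2}$.

The results retain an offline richness assumption of the kind used in [1], and the guarantees based on probing concern bounded signals. Whether either restriction can be removed is left open.
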